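# Blind Spots and the Cool: How Many Missing Links Unsettle a Well-Mixed Population?

Claude

*Autonomous unpublished manuscript*

## Abstract

Golman, Jain and Saraf (2019) proved that people who want to resemble their peers without duplicating them reach an equilibrium when everybody observes everybody. I ask how much of this observation can be removed, for any fixed positive weight on uniqueness and a large population of size $N$. If each aspect of identity has at least three possible values, then having each person overlook just one other person can destroy every pure Nash equilibrium. For one-dimensional identities on a range wider than a constant times $N^{1/3}$, the fewest links whose removal destroys every pure equilibrium is of order exactly $N^{2/3}$. In the same setting, this order of missing links also suffices for society-wide trends. I construct a network in which each person overlooks a bounded number of others, almost everybody overlooks nobody, and random better replies almost surely carry the whole population back and forth across the range forever.

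**Keywords**: Conformity | Games on Social Networks | Popularity Cycles | Robustness of Equilibrium | Uniqueness

## Introduction

Fashions keep changing even in communities whose members can see nearly everything that the others do. Nobody sees quite everything, however. Can a few gaps in observation keep an otherwise well-mixed community from settling down?

Golman, Jain and Saraf (2019) offer a model in which to pose this question. Each person wants an identity that is close to the average of the people she observes and is shared by few of them. In a well-mixed population the game has a potential function (Monderer and Shapley, 1996), so better replies lead to equilibrium. On a directed triangle, with a strong enough uniqueness motive, there is no pure equilibrium. Their simulations on sparse directed networks rarely converge, and they report that this persists as degrees vary, provided the network is not complete. The journal version adds evidence for both motives from given names (Golman et al., 2022). I know of no earlier result that locates how close to the complete network equilibrium first fails.

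The closest work outside this model concerns congestion games in which players are unaware of some of the others. Bilò et al. (2011) show that linear congestion games keep their potential under symmetric awareness and can lose all pure equilibria under directed awareness (see also Fotakis et al., 2012). Brown et al. (2017) show that communication failures can severely disrupt learning in potential games. Another literature obtains fashion by mixing conformists with rebels (Zhang et al., 2018), and has recently treated complete and complete multipartite networks (Pei et al., 2026; Goto and Sano, 2026). There, instability comes from opposed preferences. In the game studied here everybody has the same preferences, and only the network can be designed.

This paper gives three results for large populations. First, one blind spot per person can eliminate equilibrium, in any dimension with at least three values per coordinate. Second, for one-dimensional identities on a wide range, the number of links that must be removed is of order $N^{2/3}$, out of $N(N-1)$. The lower bound is the number of people who share the most popular identity, less a constant. Third, in that same setting, removing order $N^{2/3}$ links can make the entire population travel under random better replies. Every identity away from the ends of the range then booms and dies out infinitely often.

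## Model: Identity Expression with Blind Spots

I use the network game of Golman, Jain and Saraf without modification. Each of $N$ people chooses an identity $x_i\in\Omega=\{a..b\}^d$. Elements of $\Omega$ are also called *sites*. Person $i$ observes a nonempty set of other people. Let $m_i$ be their average identity and $\tilde n_i(x)$ the number of them at $x$. Her cost of choosing $x$, the negative of her utility, is

$$c_i(x)=\|x-m_i\|^2+\lambda\,\tilde n_i(x),\tag{1}$$

where $\lambda>0$ is the weight on uniqueness. A *better reply* is a move by one person that strictly lowers her cost. An *equilibrium* is a profile with no better reply, that is, a pure Nash equilibrium. Write $m$ for the population average and $n_x$ for the number of people at $x$.

**Definition 1 (Missing links).** Person $i$ *overlooks* $j\ne i$ if she does not observe $j$. Each such ordered pair is one *missing link*.

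With no missing links, $x_i-m=\frac{N-1}{N}(x_i-m_i)$. Up to scaling, the game is then the well-mixed game with weight $\lambda(N-1)^2/N^2$. That game has an equilibrium by Theorem 1 of Golman, Jain and Saraf.

## Results: One Blind Spot per Person

Call a set of people a *ring* if they can be arranged in a circle so that each overlooks the next and nobody else.

**Theorem 1.** *Let $\lambda>0$, $d\ge1$, $b-a\ge2$ and $r=\frac12\sqrt{d+15}$. Suppose that*

$$N>(4r+1)^d\left(2+\frac{r^2}{\lambda}\right)\qquad\text{and}\qquad\frac{2N}{\lambda(N-2)}\notin\mathbb Z,$$

*as is true for all but finitely many $N$. If the whole population forms a ring, then there is no equilibrium.*

*Proof.* For any profile, define

$$h(x)=\frac{N}{N-2}\|x-m\|^2+\lambda n_x .$$

Suppose person $i$ is at $y$ and overlooks exactly one person, who is at $x\neq y$. Then $m_i=(Nm-x-y)/(N-2)$, so $x+y-2m_i=\frac{N}{N-2}(x+y-2m)$. Also $\tilde n_i(x)=n_x-1$ and $\tilde n_i(y)=n_y-1$. Hence

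$$c_i(x)-c_i(y)=h(x)-h(y).\tag{2}$$

If no member of a ring gains by copying the next member, then $h$ never decreases around the ring. It is therefore constant on the sites that the ring occupies.

Now suppose there is an equilibrium, so that $h$ is constant on all occupied sites. The second difference of $h$ over three consecutive sites along the first coordinate is $2N/(N-2)$ plus an integer multiple of $\lambda$. This is nonzero by assumption, so one of any three such sites is empty.

For each $i$, there are three such sites within squared distance $4+(d-1)/4=r^2$ of $m_i$. One is empty, so $c_i(x_i)\le r^2$. It follows that $\|x_i-m_i\|\le r$ and that each site holds at most $2+r^2/\lambda$ people.

Let $W=\max_i\|x_i-m\|$. Then $\|m_i-m\|\le 2W/(N-2)\le W/2$, so $W\le 2r$. At most $(4r+1)^d$ sites are therefore occupied, which contradicts the lower bound on $N$. ∎

The simulations of Golman, Jain and Saraf use $N=100$, $d=1$ and $\lambda=1.5$. The two conditions then read $100>42$ and $200/147\notin\mathbb Z$. So at their parameters, equilibrium can fail when each person observes 98 of the other 99. Theorem 1 also dispenses with their assumption that $\lambda>1$.

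## Results: The Number of Missing Links

From now on $d=1$. Set

$$R=\left(\frac{3\lambda N}{4}\right)^{1/3},\qquad M=\frac{R^2}{\lambda}=\left(\frac{9N^2}{16\lambda}\right)^{1/3}.$$

When $b-a\ge4R$, every well-mixed equilibrium has a parabolic shape. It extends a distance of about $R$ on each side of the mean, and its most popular identity has $M+O(1)$ adopters (Lemmas 1 and 2 in the Supplementary Materials).

**Theorem 2.** *Fix $\lambda>0$, and let $d=1$ and $b-a\ge4R$. Let $\kappa$ be the smallest number of missing links in a network on $N$ people with no equilibrium. There is a constant $C$, depending only on $\lambda$, such that:*

1. *$M-C\le\kappa\le CM$ for all large $N$.*
2. *$\kappa\le 2M+C$ for all $N$ outside a set of density zero. This set is finite if $\lambda$ is irrational.*
3. *If $\lambda$ is irrational, then $\kappa\le M+C$ for infinitely many $N$.*

*Each upper bound is achieved by a single ring, with everybody else observing everybody.*

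The proof is in the Supplementary Materials. For the lower bound, people joined by missing links can share a popular identity, where overlooking one another only makes them more content. For the upper bounds, a sufficiently large ring must spread over several sites. Equation (2) then demands exact ties among them, and arithmetic permits only a few. Part 3 shows that, for irrational $\lambda$, the lower bound cannot be raised by more than an additive constant.

## Results: Society-Wide Trends

A population without an equilibrium might merely shuffle a few people among the same identities. The next result shows that the same order of missing links can move everybody arbitrarily far.

**Theorem 3.** *Fix $\lambda>0$ and let $d=1$. There are constants $C$ and $K$ such that, for all large $N$, some network on $N$ people has the following properties.*

1. *At most $CM$ links are missing, and nobody overlooks more than $K$ people.*
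2. *Let $b-a\ge4R$, and let $x^*$ be any integer in $[a+2R,\,b-2R]$. From every profile, some sequence of better replies leads to a profile in which everybody is within $R+1$ of $x^*$ and at least $M-C$ people choose $x^*$.*
3. *Let $b-a\ge7R$. Under random better-reply dynamics (Definition 2), from any initial profile, almost surely every such $x^*$ is chosen by at least $M-C$ people infinitely often and by nobody infinitely often.*

The network is described in Materials and Methods, and the proof is in the Supplementary Materials. The network does not depend on $a$ and $b$, so the distance traveled can be any multiple of the population's own width. The order $N^{2/3}$ is optimal: with fewer than $M-O(1)$ missing links, Theorem 2 supplies an initial profile from which nobody ever moves.

The mechanism is a chase. A few hipsters adopt an identity and drive some of its users away. Imitators, who do not count the hipsters as competitors, follow them. Fans, who do not count the imitators, crowd in as well, and the hipsters move on. Each round can transfer a few bystanders in a chosen direction, and enough rounds move the whole population.

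## Discussion

The well-mixed model is a poor guide to networks that are almost complete. In the network of Theorem 3, all but $O(N^{2/3})$ people observe everybody, and the rest miss only a bounded number of people. Yet the long-run behavior changes from convergence to perpetual, population-wide change. In this model, trends do not require sparse or local interaction. For one-dimensional identities on a wide range, the relevant scale for missing links is the number of people who share one identity.

These results have limits. They concern exact best responses, and the gains that prevent equilibrium may be small. The lower bound in Theorem 2 guarantees that an equilibrium exists, not that the dynamics find it. Theorem 3 uses a designed network with large constants and gives no estimate of how quickly trends move. I leave open the threshold for $d\ge2$, and whether one blind spot per person suffices for society-wide trends.

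## Materials and Methods

### The Social Network

Let $T=T(\lambda)$ be the integer from Lemma 3, and put

$$\gamma=2\lambda+2,\qquad c_0=\lceil 3+2\gamma/\lambda\rceil,\qquad s=c_0+3,\qquad H=18sT.$$

The network in Theorem 3 contains four disjoint groups.

1. There are $H$ *hipsters*, in three cliques $P_1,P_2,P_3$ of size $6sT$. Each overlooks the other members of her clique.
2. There are $5T(H+8s)$ *imitators*. Each overlooks all hipsters and all other imitators.
3. There are $\lceil FM\rceil$ *fans*. Each overlooks all imitators. The constant $F=F(\lambda)$ is fixed at the end of the proof.
4. There is a ring of $\lceil (T+1)M\rceil$ people.

No other links are missing. Anybody who is neither a hipster nor an imitator is called an *outsider*.

### The Better-Reply Dynamics

**Definition 2 (Random better-reply dynamics).** At each step, either one person makes a better reply or nothing changes. There is a $\delta>0$, which may depend on the game, such that after any history each available better reply is made with probability at least $\delta$.

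An example is to draw a person and an identity uniformly at random, and let her switch if she gains.

## Supplementary Materials

### Formal Definitions

Throughout, $d=1$, $b-a\ge4R$ and $N$ is large. Asymptotic notation refers to $N\to\infty$ with $\lambda$ and the other named constants fixed. It is uniform in the range, the network and the profile. Note that $\lambda N=\frac43R^3$, so $R^2/N=o(1)$.

For a site $x$, write $t=x-m$. Define

$$\ell(x)=t^2+\lambda n_x,\qquad \mu=\min_{x\in\Omega}\ell(x),\qquad\rho=\sqrt\mu .$$

A profile is *$D$-flat* if $\ell(x)\le\mu+D$ at every occupied site.

Suppose person $i$ is at $y$ and overlooks $k$ people, of whom $k_i(x)$ are at $x$. For $x\ne y$, Equation (1) gives

$$c_i(x)-c_i(y)=\ell(x)-\ell(y)+\lambda\bigl(1+k_i(y)-k_i(x)\bigr)+2(x-y)(m-m_i).\tag{3}$$

If everybody is within $W$ of $m$, then $|m-m_i|\le (k+1)W/(N-1-k)$.

I also use the standard error bound for the trapezoid rule. If $Q$ is continuous, piecewise polynomial and compactly supported, then $\sum_{x\in\mathbb Z}Q(x-m)$ differs from $\int Q$ by at most one eighth of the total variation of $Q'$. With $f(t)=t(\mu-t^2)_+$, this gives

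$$\Bigl|\sum_{x\in\mathbb Z}(\mu-t^2)_+-\tfrac43\rho^3\Bigr|\le\rho,\qquad\Bigl|\sum_{x\in\mathbb Z}f(t)\Bigr|\le\tfrac54\mu.\tag{4}$$

### Supplementary Results and Proofs

**Lemma 1.** *Fix $D$. In a $D$-flat profile:*

*(i) $0\le\lambda n_x-(\mu-t^2)_+\le D$ for all $x\in\Omega$;*

*(ii) only $O(1)$ integers with $|t|<\rho$ lie outside $\Omega$;*

*(iii) $\mu=R^2+O(1)$.*

*In particular, everybody is within $R+o(1)$ of $m$, every site holds at most $M+O(1)$ people, and every integer within $2$ of $m$ holds at least $M-O(1)$ people.*

*Proof.* An empty site has $t^2\ge\mu$, and an occupied site has $\mu\le t^2+\lambda n_x\le\mu+D$. This proves (i) and shows that occupied sites have $t^2\le\mu+D$.

Summing (i) over occupied sites and using (4) gives $\lambda N\le\frac43\rho^3+O(\rho+1)$. Hence $\rho\ge R/2$. The range extends at least $2R$ on one side of $m$. If $\rho\ge 3R/2$, that side alone would give $\lambda N\ge\frac94R^3-O(R^2)$, which is false. So $\rho<3R/2$, and the integers counted in (ii) all lie on one side of $m$. Let $j$ be their number.

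Since $\sum t\,n_x=0$, part (i) gives $\sum_{x\in\Omega}f(t)=O(\rho^2)$. By (4), the $j$ omitted terms also sum to $O(\rho^2)$, and they share a sign. For $k=\min(j,\lfloor\rho/2\rfloor)\geq1$, the $k$-th outermost of them has $\rho-k\le|t|<\rho-k+1$. It therefore has $|f(t)|\ge(k-1)\rho^2/2$. Thus $k=O(1)$, which proves (ii).

Each omitted integer has $\mu-t^2=O(\rho)$. Summing (i) again now gives $\frac43R^3=\frac43\rho^3+O(\rho)$, which proves (iii). ∎

**Lemma 2.** *Fix $K$ and $\gamma\ge0$. Suppose nobody overlooks more than $K$ people. Suppose also that every better reply in the given profile, from $y$ to $x$, satisfies $\ell(y)-\ell(x)\le\lambda+\gamma|x-y|/R$. Then, for every person $i$,*

$$\ell(x_i)\le\mu+\lambda\bigl(1+k_i(x_i)\bigr)+2\gamma+o(1).$$

*In particular, the profile is $D$-flat for a constant $D$. Every equilibrium satisfies the condition on better replies with $\gamma=0$.*

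*Proof.* At least $R$ sites lie within $2R$ of $m$, and one of them holds at most $N/R$ people. So $\mu=O(R^2)$. Let $x_0$ minimize $\ell$, and let $W$ be the largest of $R$, $|x_0-m|$ and all the $|x_i-m|$.

Consider a move by person $i$ to $x_0$. Apply the hypothesis if it is a better reply, and (3) if it is not. In both cases, and trivially if $x_i=x_0$,

$$\ell(x_i)\le\mu+\lambda\bigl(1+k_i(x_i)\bigr)+2\gamma W/R+O(W^2/N).\tag{5}$$

Since $(x_i-m)^2\le\ell(x_i)$ and $(x_0-m)^2\le\mu$, we get $W^2\le O(R^2)+O(W/R)+O(W^2/N)$. Hence $W=O(R)$, and (5) shows that the profile is $D$-flat for a constant $D$. Lemma 1 then gives $W=R+o(1)$. Substituting this into (5) finishes the proof. ∎

The next lemma limits exact ties. Part (a) adapts the classical three-point argument for lattice points on convex curves (see Jarník, 1926).

**Lemma 3.** *There is an integer $T=T(\lambda)\ge 2$ with the following properties.*

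*(a) In any profile, an interval of length $4R$ contains at most $T$ sites with a common value of $h$. It contains at most two if $\lambda$ is irrational, or if $N$ lies outside a set of density zero that depends only on $\lambda$.*

*(b) Let $m',m''$ be rational with $0<|m'-m''|\le5R/N$, and let $n'_x,n''_x$ be integers. At least one of the functions $(x-m')^2+\lambda n'_x$ and $(x-m'')^2+\lambda n''_x$ takes no value more than $T$ times on the integers of any interval of length $4R$.*

*Proof.* If $\lambda$ is irrational, a tie in any of these functions forces their rational quadratic terms to be equal. At most two sites can then tie. So let $\lambda=p/q$ with $p,q$ positive integers.

(a) Suppose $h(y-u)=h(y)=h(y+v)$ with $u,v\ge1$. Expanding $v\,h(y-u)-(u+v)h(y)+u\,h(y+v)=0$ shows that $\frac{N}{N-2}uv(u+v)\in\lambda\mathbb Z$. Hence

$$2q\,uv(u+v)=j(N-2)$$

for a positive integer $j$. Any three tied sites therefore span at least $((N-2)/(2q))^{1/3}$, which is at least a constant times $R$. This bounds the number of tied sites in the interval.

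Moreover, $u,v\le4R$ forces $j=O(1)$, and the triple $(u,v,j)$ determines $N$. So only $O(Y^{2/3})$ values $N\le Y$ permit a triple tie.

(b) Suppose the first function takes one value at $T+1$ sites of such an interval. Two of them, $x$ and $y$, are within $4R/T$ of each other. Since $(x-y)(x+y-2m')\in\lambda\mathbb Z$, the number $2q(x-y)m'$ is an integer. So $m'$ has denominator at most $8qR/T$. If the same holds for $m''$, then

$$\frac{T^2}{64q^2R^2}\le|m'-m''|\le\frac{5R}{N}=\frac{15\lambda}{4R^2}.$$

This is impossible once $T^2>240q^2\lambda$. ∎

#### Proof of Theorem 2

*Lower bound.* Take an equilibrium of the complete network. By Lemmas 1 and 2, there are three sites within $2$ of $m$ that each hold at least $M-O(1)$ people. Suppose $e\le M-C$ links are removed, with $C$ large enough that each of these sites holds at least $e+1$ people.

View the missing links as an undirected graph. Its components with more than one vertex have at most $e+1$ vertices each, and at most $2e$ vertices in total. Pack them into bins of capacity $e+1$, opening a new bin whenever the next component does not fit. Two consecutive bins hold more than $e+1$ vertices, so three bins suffice. Permuting people preserves equilibrium in the complete network. We may therefore assume that each component lies entirely on one of the three sites.

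Now remove the links. People who overlook nobody still have no better reply. Consider a person at $y$ who overlooks $k\ge1$ people, all of whom are at $y$. Her observed mean changes by

$$(m-y)\frac{kN}{(N-1)(N-1-k)},$$

which has absolute value at most $3k/N$. She also sees $k$ fewer people at $y$. For $x\ne y$, the difference $c_i(x)-c_i(y)$ was nonnegative, so it is now at least $k(\lambda-6|x-y|/N)$. This rules out moves with $|x-y|\le\lambda N/6$. Any more distant site costs at least $(\lambda N/6-3)^2$, while her current cost is at most $9+\lambda N$. The profile is still an equilibrium.

*Upper bounds in parts 1 and 2.* Suppose the missing links form one ring. By Lemmas 1 and 2, any equilibrium lies in an interval of length $4R$ and has at most $M+C_1$ people per site, where $C_1=C_1(\lambda)$. By (2), $h$ is constant on the ring's sites. So Lemma 3(a) rules out equilibrium when the ring has more than $T(M+C_1)$ members. When triple ties are impossible, more than $2(M+C_1)$ members suffice.

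*Part 3.* Let $\lambda$ be irrational. Choose $\varepsilon>0$ so that $1$ and $4$ are both more than $\varepsilon$ from $\lambda\mathbb Z$. Define

$$G(\nu)=\#\{(x,j)\in\mathbb Z\times\mathbb Z_{\ge0}:x^2+\lambda j<\nu\}.$$

Let $k$ be a large even integer. The values $x=\pm1,\pm2$ show that $G(\lambda k-\varepsilon)-G(\lambda(k-1)+\varepsilon)\ge4$. Choose an odd $N$ with

$$G(\lambda(k-1)+\varepsilon)<N<G(\lambda k-\varepsilon).\tag{6}$$

This produces infinitely many $N$. Take a ring of $\lfloor M+C_1\rfloor+1$ people and suppose there is an equilibrium. I show that its central site holds both an odd and an even number of people.

The ring occupies exactly two sites. Because $\lambda$ is irrational, they hold equally many people and their midpoint is $m$. Since $N$ is odd and both $Nm$ and $2m$ are integers, $m$ is an integer. Translate so that $m=0$.

Any other occupied site $y\ne0$ holds a person who observes everybody. If $-y\in\Omega$, moving there changes her cost by

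$$\lambda(n_{-y}-n_y+1)-\frac{4y^2}{N-1}.$$

So $n_{-y}\ge n_y$, and by symmetry $n_{-y}=n_y$. Sites whose mirror images lie outside $\Omega$ are all on one side of $0$, so $m=0$ forces them to be empty. Setting $n_x=0$ outside $\Omega$, we have $n_x=n_{-x}$ for all integers $x$. As $N$ is odd, $n_0$ is odd.

For every integer $x$, either $x$ or $-x$ lies in $\Omega$, or else $|x|>2R>\rho$. Thus $x^2+\lambda n_x\ge\mu$ on all of $\mathbb Z$. Every occupied site holds somebody who overlooks nobody at that site. By Lemma 2, each occupied site therefore has $x^2+\lambda(n_x-1)<\mu+\varepsilon$.

Summing over $x$ gives $G(\mu)\le N\le G(\mu+\varepsilon)$. With (6), this yields $\lambda(k-1)<\mu<\lambda k-\varepsilon$. The two inequalities at $x=0$ now force $n_0=k$, which is even. This is a contradiction. ∎

#### Proof of Theorem 3

Use the network and constants in Materials and Methods. Part 1 is immediate once $F$ is fixed.

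Part 3 follows from part 2. There are finitely many profiles, so the sequences in part 2 can be taken to have length at most some $L$. Each block of $L$ steps then visits the target set of profiles with conditional probability at least $\delta^L$. Almost surely, the target set for every $x^*$ is visited infinitely often. When $b-a\ge7R$, each $x^*$ is more than $R+1$ from another admissible target, and nobody chooses $x^*$ during visits to that target.

It remains to prove part 2. Add a pull toward $x^*$ to a version of the potential of Golman, Jain and Saraf:

$$\Psi=\sum_i(x_i-m)^2+\lambda\sum_x\binom{n_x}{2}+\frac{\gamma N}{R}\,|m-x^*| .$$

This depends only on the counts $n_x$. A move from $y$ to $x$ changes the sum of its first two terms by

$$\ell(x)-\ell(y)+\lambda-(x-y)^2/N,\tag{7}$$

and changes its last term by at most $\gamma|x-y|/R$.

Among the profiles reachable by better replies from the initial one, let $X$ minimize $\Psi$. No better reply at $X$ lowers $\Psi$, so Lemma 2 applies to $X$, and then so does Lemma 1. It therefore suffices to show that $|m-x^*|\le\frac12$ in $X$.

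Suppose not. By symmetry, assume $m<x^*-\frac12$. I will construct a sequence of better replies from $X$, of length bounded in terms of $\lambda$, that ends at a lower value of $\Psi$. From here on, $m$, $\mu$ and $\ell$ keep their values in $X$.

**Transfers that would lower $\Psi$.** Let $\hat\ell(x)=\ell(x)-\gamma t/R$. Call a pair $(u,v)$ of sites occupied in $X$ *useful* if $\hat\ell(u)\ge\hat\ell(v)+2\lambda$. I claim that a useful pair exists outside any set of $O(1)$ sites.

Suppose not, and let $I$ be the set of occupied sites. Then $\hat\ell(x)=\nu+\theta_x$ on $I$, where $\nu=\mu+O(1)$ and $|\theta_x|\le\lambda$ at all but $O(1)$ sites. At the exceptions, $\theta_x=O(1)$ by flatness. Since $\lambda n_x=\hat\ell(x)+\gamma t/R-t^2$,

$$0=\sum_I t\,\lambda n_x=\sum_I t(\mu-t^2)+(\nu-\mu)\sum_I t+\frac\gamma R\sum_I t^2+\sum_I t\,\theta_x .$$

By Lemma 1, $I$ differs from $\{x\in\mathbb Z:|t|<\rho\}$ in $O(1)$ sites. The first term is $\sum_{\Omega}f(t)+O(R)$. Because $m+\rho<b$, we have $f(t)\le0$ at all integers outside $\Omega$. So (4) shows that the first term is at least $-(\frac54+o(1))R^2$.

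The second term is $O(R)$, the third is $(\frac23\gamma+o(1))R^2$, and the fourth is at least $-(\lambda+o(1))R^2$. Their total is positive, because $\frac23\gamma-\lambda-\frac54=\frac\lambda3+\frac1{12}$. This contradiction proves the claim.

Moving a person from $u$ to $v$ would lower $\Psi$, but it need not be a better reply. The rest of the proof carries out such transfers indirectly.

**Perceived loads.** Let $g(x)=((x-m)^2-\mu)/\lambda$, and say that person $i$ *perceives load* $g(x)+\tilde n_i(x)$ at $x$. The sequence will have bounded length and will keep everybody within $2R$ of $m$. Throughout it, $m_i=m+O(R/N)$, and so

$$c_i(x)=\mu+\lambda\bigl(g(x)+\tilde n_i(x)\bigr)+o(1)\qquad\text{for }|x-m|\le2R.$$

Hence *a move that lowers the mover's perceived load by at least $1$ is a better reply*.

Let $\alpha(x)$ and $\beta(x)$ be the current numbers of hipsters and imitators at $x$. Let $\phi(x)$ be $g(x)$ plus the current number of outsiders at $x$. The perceived loads are as follows.

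| Person | Perceived load |
|---|---|
| Imitator | $\phi$ |
| Hipster | between $\phi+\beta$ and $\phi+\alpha+\beta$ |
| Fan | $\phi+\alpha$, less $1$ at her own site |
| Any outsider | between $\phi+\alpha-2$ and $\phi+\alpha+\beta$ |

Call a site *fresh* if it is occupied in $X$, by outsiders only, and no move has yet begun or ended there. An outsider overlooks at most one other outsider, so Lemma 2 gives

$$0\le\phi\le c_0\quad\text{at every fresh site.}$$

By Lemma 1, order $R$ fresh sites hold at least $3s$ people each. The fans occupy at least $F-1$ sites in $X$. The final choice of $F$ will ensure that fresh sites containing fans never run out.

To *fill* a site $x$ is to move fans there from fresh sites for as long as $\phi(x)+\alpha(x)\le-2$. Each fan perceives at least $-1$ before her move and at most $-2$ after it, so these are better replies. Afterwards $\phi(x)>-2-\alpha(x)$.

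**Step 1: Gather some hipsters.** Treat $P_1,P_2,P_3$ in turn. The members of $P_j$ observe the same people. They therefore share a cost function, which does not depend on their own positions. Comparison with a fresh site shows that its minimizers lie within $R+1$ of $m$ and have perceived load at most $c_0+1$.

If there are more than $T$ minimizers, first let a member of the ring move. The ring occupies more than $T$ sites, so by Lemma 3(a) and (2), some member gains by copying the next. Her move changes the mean observed by $P_j$ by a nonzero amount of at most $5R/N$. By Lemma 3(b), there are now at most $T$ minimizers.

Move every member of $P_j$ who is not at a minimizer to one. Some minimizer $y_j$ then holds at least $6s$ members of $P_j$, and $g(y_j)\le c_0+1$.

At least one $j$ has $g(y_j)\le-5s$. Otherwise all three values $g(y_j)$ lie in $(-5s,c_0+1]$. At most two sites have such a value, because $g$ changes by order $R$ between adjacent sites near $m\pm\rho$. So $y_j=y_k$ for some $j<k$. But then $P_k$ perceived a load above $-5s+6s>c_0+1$ at its minimizer, which is a contradiction.

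Fix a site $y$ with $\alpha(y)\ge6s$ and $g(y)\le-5s$.

**Step 2: Bring the imitators to hipsters.** While $\phi(y)>-5s$, move an outsider from $y$ to a fresh site. One is present, since $g(y)\le-5s$. She perceives more than $s-2=c_0+1$ at $y$ and at most $c_0$ at her destination. We end with $\phi(y)\le-5s$.

Now take each site that holds an imitator and fewer than $4s$ hipsters. Fill it, so that $\phi>-2-4s\ge\phi(y)+1$ there, and move its imitators to $y$. Their moves do not change $\phi$.

Every imitator is now at a site with at least $4s$ hipsters, and there are fewer than $5T$ such sites. One of them, $z$, has $\alpha(z)\ge4s$ and $\beta(z)\ge H+8s$.

**Step 3: Move to a fresh site.** Fill $z$. Its hipsters now perceive at least $\phi(z)+\beta(z)>8s-2$ there. Choose a fresh site $w$ with at least $3s$ people. Move $4s$ hipsters from $z$ to $w$, and move any other hipsters at $z$ to other fresh sites. Each perceives at most $c_0+4s$ on arrival.

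Next move $3s$ outsiders from $w$ to fresh sites. Each perceives at least

$$-(3s-1)+4s-2=c_0+2\tag{8}$$

at $w$, and at most $c_0$ at her destination. Fill $z$ again. Now $\phi(z)>-2$ and $\phi(w)\le c_0-3s\le-3$, so we can move $8s$ imitators from $z$ to $w$.

**Step 4: Run the chase.** The *deficit* of a site is the number of outsiders it held in $X$ minus the number it holds now. Choose a fresh site $w'$ with at least $3s$ people. The following conditions hold:

- $w$ has $4s$ hipsters, $8s$ imitators and deficit $3s$;
- $w'$ has only outsiders, and its deficit is $0$ or $s$.

From any such position we can play a *round*. Choose distinct fresh sites $f_k,u_k,v_k$ for $1\le k\le s$, all different from $w'$, such that $f_k$ holds a fan and $(u_k,v_k)$ is useful. Then make these moves.

1. Move the $4s$ hipsters from $w$ to $w'$. Each perceives at least $-3s+8s=5s$ at $w$ and at most $c_0+4s$ at $w'$.
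2. Move outsiders out of $w'$ until its deficit is $3s$. Send one to each $f_k$, one to each $v_k$, and any others to further fresh sites. These are better replies by the calculation in (8).
3. Move one fan from each $f_k$ to $w$. She perceives at least $-1$ at $f_k$ and at most $c_0-2s$ at $w$. The deficit of $w$ becomes $2s$.
4. Move the $8s$ imitators from $w$ to $w'$. Here $\phi(w)\ge-2s$ and $\phi(w')\le c_0-3s=-2s-3$.
5. Move one outsider from each $u_k$ to $w$. She perceives at least $-2$ at $u_k$ and at most $c_0-s=-3$ at $w$. The deficit of $w$ becomes $s$.

The two conditions now hold with $w$ and $w'$ exchanged, so rounds can be repeated. In every round after the first, the site without hipsters starts with deficit $s$, so item 2 moves exactly $2s$ people. Two such rounds restore the counts at $w$, at $w'$ and at every $f_k$. Their net effect on the counts is $2s$ transfers along disjoint useful pairs that had not been used before.

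**Conclusion.** The quantity $\phi+\alpha+\beta$ changes by at most one per move. In $X$ it is nonnegative everywhere and $O(1)$ at occupied sites. Any other site that the sequence visits is first entered in Step 1 and has $g\le c_0+1$. By induction over the boundedly many operations, each operation up to the end of the first round has bounded length. By (7), each of its moves changes $\Psi$ by a bounded amount. After the first round, then, $\Psi\le\Psi(X)+J$. Both $J$ and the bound on the number of moves depend on $\lambda$ but not on $F$ or $N$.

Play $2j$ further rounds, where $j$ is a fixed integer with $js\lambda>J$. The population mean stays within $O(R/N)$ of $m$, and hence below $x^*$. Since $\Psi$ depends only on the counts, we may apply (7) to the $2js$ net transfers. Each changes $\Psi$ by

$$\hat\ell(v)-\hat\ell(u)+\lambda+o(1)\le-\lambda/2 .$$

The final profile has $\Psi\le\Psi(X)+J-js\lambda<\Psi(X)$.

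The number of occupied sites that are ever non-fresh or reserved for a round is bounded in terms of $\lambda$ alone. Choose $F$ so that $F-1$ exceeds this bound, and then take $N$ large. Every move above is then available and is a better reply. This contradicts the choice of $X$ and proves part 2. ∎
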